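\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RC}{\mathbf{RC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathsf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\begin{document}
\title{Finite-sample solvency guarantees for integrated risk capital calculations with non-normal subrisks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inversion method accounts exactly for the parameter uncertainty of a single subrisk from a transformed location-scale family. Fr\"ohlich and Weng observed that exactness is lost when modelled normal subrisks are added up, and they asked for a treatment of the distributions of non-life insurance. We prove finite-sample bounds on the probability of insolvency that hold for any number of subrisks. Let $1-\eps$ be the confidence level.

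If the subrisks and their data are independent, and each subrisk is a convex function of a log-concave variable with unknown location, the probability is at most $\eps$. This covers gamma and Weibull risks with known shape, and Pareto risks with known threshold and unknown tail index. An explicit correction extends the result to lognormal subrisks with both parameters unknown. For jointly lognormal subrisks with all parameters unknown and $n\ge2$ joint observations, the multivariate Student model has probability of insolvency at most $3\eps$. Finally, if only the scales are unknown, and both the standardized losses and the estimation errors have arbitrary known joint distributions, the worst case for $\eps\le1/2$ is exactly $\eps\,(2+\log\frac1{2\eps})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
An integrated risk capital model is built from the bottom up. Each subrisk $\bs X_j$, $1\le j\le m$, is represented by a modelled risk $\bs Y_j$ fitted to historical data. The capital $\RC$ held against the overall risk $\bs X_{sum}=\sum\bs X_j$ is the $\alpha$-quantile of $\bs Y_{sum}=\sum\bs Y_j$. Since $\RC$ depends on the data, the probability of solvency has to be computed over both the data and the future loss.

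\begin{definition}\label{def:safe}
A risk capital model for a loss $\bs X$ is \textbf{appropriate} if $P(\bs X\le\RC)=\alpha$ for all $0<\alpha<1$ and all values of the unknown parameters. It is \textbf{safe} if the same holds with $P(\bs X\le\RC)\ge\alpha$.
\end{definition}

For a single risk from a transformed location-scale family, the Bayesian approach of Gerrard and Tsanakas \cite{gerrard} and the inversion method of Fr\"ohlich and Weng \cite{fw15} are appropriate (see also \cite{bignozzi,pitera,severini}). In \cite{fw17}, Fr\"ohlich and Weng showed by simulation that appropriateness does not pass from the subrisks to their sum. For normal subrisks they found a correction factor, which depends on the unknown variances and must be estimated. They named non-negative and heavy-tailed subrisks as the case that is needed for non-life insurance and left it open.

For a supervisor, the decisive question is whether aggregation can make the capital too small, and by how much. For independent normal subrisks and $\alpha\ge1/2$ it cannot. This follows from Taraldsen's recent proof \cite{taraldsen} that the Behrens--Fisher interval is conservative, which Robinson \cite{robinson} had found numerically. The hypothesis of that proof already fails for two exponential risks with different means (Remark \ref{rem:indep}). For sums of gamma, Pareto or lognormal risks we know of no earlier finite-sample guarantee for these models. Higher-order expansions \cite{datta,tian} concern large samples in a fixed dimension, and the distribution-free bound given by the sample maximum needs 199 years of data at the level $99.5\%$.

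We write $\eps=1-\alpha$ and prove three main results. None of the bounds depends on the number of subrisks or on the sample sizes.
\begin{itemize}
\item For independent subrisks with independent data, each a convex function of a log-concave variable with unknown location, the inversion method is safe. Log-concavity cannot be dropped. Lognormal subrisks with two unknown parameters can be included by a correction that uses the data alone (Section \ref{sec:indep}).
\item For jointly lognormal subrisks with unknown means, variances and correlations and $n\ge2$ joint observations, the multivariate Student model has probability of insolvency at most $3\eps$. The bound holds for every convex function of normal risk factors, even when $m>n$ (Section \ref{sec:student}).
\item When only the scales are unknown, but the distributions and the dependence of the losses and of the estimation errors are arbitrary and known, the worst-case probability of insolvency of the inversion method is exactly $\eps(2+\log\frac1{2\eps})$ for $\eps\le1/2$ (Section \ref{sec:arbitrary}).
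\end{itemize}
These are inequalities for the overall risk. We do not address the further question in \cite{fw17} whether equality can be attained for all subrisks and their sum at once.

\section{Preliminaries}\label{sec:prelim}
\begin{notation}
As in \cite{fw17}, bold letters denote random variables. The historical data are independent of the future losses. A prime marks a variable that is simulated inside the model, independently of the data and the losses. The symbol $P'$ denotes probability over the primed variables with all others held fixed. The risk capital belonging to a modelled risk $\bs Y$ is
$$
\RC=\inf\{c: P'(\bs Y\le c)\ge\alpha\}.
$$
Since $P'(\bs Y>\RC)\le\eps$, we have
\begin{equation}\label{eq:ruin}
\bs X>\RC\quad\Longrightarrow\quad P'(\bs Y\ge\bs X)\le\eps .
\end{equation}
For a sample of size $n$ we put $\beta=n/(n+1)$. Convex functions are finite everywhere.
\end{notation}

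The following example collects the known models for single subrisks that we are going to aggregate.

\begin{example}\label{ex:models}
\begin{enumerate}
\item Suppose that the loss and the parameter estimate have the form
\begin{equation}\label{eq:onepar}
\bs X=h(\theta+\bs Z),\qquad \hat{\bs\theta}=\theta+\bs W,
\end{equation}
where $\theta\in\R$ is unknown, while $h$ and the distributions of $\bs Z$ and $\bs W$ are known. Every translation equivariant estimate from a sample of $\theta+\bs Z$ has this form, whatever the sample size. The inversion method \cite{fw15} takes independent copies $\bs W',\bs Z'$ and sets
\begin{equation}\label{eq:inv}
\bs Y=h(\hat{\bs\theta}-\bs W'+\bs Z').
\end{equation}
Because $\bs X=h(\hat{\bs\theta}-\bs W+\bs Z)$, this model is appropriate if $h$ is continuous and strictly increasing and $\bs Z$ has a density.

\item In the usual non-life families $h$ is convex and $\bs Z$ has a log-concave density. For an unknown scale we have $h=\exp$. If $e^{\bs Z}$ is gamma, Weibull, Fr\'echet or Burr distributed with known shape parameters, the density of $\bs Z$ is proportional to
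$$
e^{kz-e^z},\qquad e^{kz-e^{kz}},\qquad e^{-kz-e^{-kz}},\qquad e^{kz}(1+e^{kz})^{-a-1},
$$
respectively. The lognormal family with known $\sigma$ is a further example. For a Pareto risk with known threshold $x_0$ and unknown tail index $e^{-\theta}$, take $h(x)=x_0\exp(e^x)$ and $e^{\bs Z}$ standard exponential.

\item Let $\log\bs X\sim N(\mu,\sigma^2)$ with both parameters unknown. Let $\hat{\bs\mu}$ and $\hat{\bs\sigma}^2$ be the mean and the unbiased sample variance of $n\ge2$ independent observations of $\log\bs X$. The inversion method gives the appropriate model
\begin{equation}\label{eq:logt}
\bs Y=\exp(\hat{\bs\mu}+\bs B\bs T'/\beta),\qquad \bs B=\sqrt{\beta(n-1)}\,\hat{\bs\sigma},
\end{equation}
where $\sqrt{n-1}\,\bs T'$ has Student's distribution with $n-1$ degrees of freedom.
\end{enumerate}
\end{example}

We repeatedly use the basic property of $p$-values.

\begin{lemma}\label{lem:p}
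If $\bs G,\bs G'$ are i.i.d.\ with values in $[-\infty,\infty)$, then $P\bigl(P'(\bs G'\ge\bs G)\le t\bigr)\le t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The set $\{g:P(\bs G\ge g)\le t\}$ is empty or an increasing union of half-lines $[g_k,\infty)$, each of which has probability at most $t$.
\end{proof}

\section{Independent subrisks and the overall risk}\label{sec:indep}
Neither property in Definition \ref{def:safe} can be added up over subrisks. We therefore work with a stronger, pathwise property that can.

\begin{lemma}\label{lem:pot}
Let the $3m$ variables $\bs S_j,\bs V_j,\bs V_j'$ be independent, with $\bs V_j'\sim\bs V_j$. Suppose that $\bs X_j$ and the parameter estimates for subrisk $j$ are functions of $(\bs S_j,\bs V_j)$, and that $\bs Y_j$ is a function of these estimates and $\bs V'_j$. If there are measurable real functions $g_j$ with
\begin{equation}\label{eq:pot}
\bs Y_j-\bs X_j\ \ge\ g_j(\bs S_j,\bs V_j')-g_j(\bs S_j,\bs V_j)\quad\text{almost surely},
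\end{equation}
then $P(\bs X_{sum}>\RC)\le\eps$.
\end{lemma}
\begin{proof}
Put $\bs G=\sum g_j(\bs S_j,\bs V_j)$ and $\bs G'=\sum g_j(\bs S_j,\bs V'_j)$. Summing (\ref{eq:pot}) gives
$$
P'(\bs Y_{sum}\ge\bs X_{sum})\ge P'(\bs G'\ge\bs G).
$$
Given $\bs S_1,\dots,\bs S_m$, the variables $\bs G$ and $\bs G'$ are i.i.d. Now apply (\ref{eq:ruin}) and Lemma \ref{lem:p}.
\end{proof}

We call $g_j$ a \textbf{potential}. It is used only in the proof, so $g_j$ and $\bs S_j$ may depend on the unknown parameters. Inequalities of the form (\ref{eq:pot}), and their solution by an integral, are familiar from the theory of cyclical monotonicity \cite{rochet}.

For a lognormal subrisk we modify the lower half of the model (\ref{eq:logt}). Put $\psi(t)=\max(-t,0)/\sqrt{1+t^2}$ and
\begin{equation}\label{eq:mod}
\bs Y^{mod}=e^{\hat{\bs\mu}}\bs A^{1/\beta},\qquad
\bs A=e^{\bs B|\bs T'|}-2\sinh\bigl(\bs B\,\psi(\bs T')\bigr).
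\end{equation}
Since $\psi(t)\le|t|$, we have $\bs A\ge e^{\bs B\bs T'}>0$. If $\bs T'\ge0$, then $\bs Y^{mod}$ coincides with (\ref{eq:logt}).

\begin{theorem}\label{thm:indep}
Let the subrisks, together with their data, be independent of each other, and let them be simulated independently. Suppose that each subrisk is of one of the following types:
\begin{itemize}
\item[(a)] its distribution is known, and $\bs Y_j$ is drawn from it;
\item[(b)] it has the form (\ref{eq:onepar}), where $h$ is convex, $\bs Z$ has a log-concave density and the distribution of $\bs W$ is arbitrary, and $\bs Y_j$ is given by (\ref{eq:inv});
\item[(c)] it is lognormal with both parameters unknown and $n(j)\ge2$ observations, and $\bs Y_j$ is given by (\ref{eq:mod}).
\end{itemize}
Then $\bs Y_{sum}$ is a safe model for $\bs X_{sum}$: for all parameters and all $0<\alpha<1$,
$$
P(\bs X_{sum}\le\RC)\ge\alpha .
$$
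\end{theorem}

\begin{proof}
The probability of solvency depends only on the joint distribution of the losses and the estimates. It therefore suffices to realize each subrisk as in Lemma \ref{lem:pot}. We drop the index $j$. For type (a), take $\bs V=\bs X$ and $g(s,v)=v$.

\smallskip
\emph{Type (b).} Let $p$ be the density of $\bs Z$, in the bounded version that is positive and continuous on an open interval and zero elsewhere. The variable $\bs V=\bs Z-\bs W$ has density $k(v)=E\,p(v+\bs W)$, and $J=\{k>0\}$ is open by Fatou's lemma. For $v\in J$, the conditional distribution of $\bs W$ given $\bs V=v$ is $p(v+w)P_{\bs W}(dw)/k(v)$. Let $F_v$ be its distribution function.

For $v_1<v_2$ and $w_1<w_2$, log-concavity gives
$$
p(v_1+w_1)\,p(v_2+w_2)\le p(v_1+w_2)\,p(v_2+w_1).
$$
Integration over $w_1\le t<w_2$ yields $F_{v_1}(t)\le F_{v_2}(t)$, as in \cite{efron}. Hence the quantile $w(v,s)=F_v^{-1}(s)$ is non-increasing in $v\in J$ for $0<s<1$. It stays non-increasing on the convex hull $I$ of $J$ if we put $w(v,s)=\sup\{w(u,s):u\in J\cap\mathbb Q,\ u>v\}$ for $v\in I\setminus J$.

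Let $\bs S$ be uniform on $(0,1)$ and independent of $\bs V$. Then $(\bs V,w(\bs V,\bs S))\sim(\bs V,\bs W)$, so we may assume $\bs W=w(\bs V,\bs S)$. With $\bs V'=\bs Z'-\bs W'$ we have
$$
\bs X=h\bigl(\theta+w(\bs V,\bs S)+\bs V\bigr),\qquad
\bs Y=h\bigl(\theta+w(\bs V,\bs S)+\bs V'\bigr).
$$
Let $\dot h$ be the right derivative of $h$, fix $v_0\in I$, and define
$$
g(s,v)=\int_{v_0}^v\dot h\bigl(\theta+w(t,s)+t\bigr)\,dt,\qquad v\in I .
$$
The integrand is locally bounded. We claim that
$$
\bs Y-\bs X=\int_{\bs V}^{\bs V'}\dot h\bigl(\theta+w(\bs V,\bs S)+t\bigr)\,dt
\ \ge\ \int_{\bs V}^{\bs V'}\dot h\bigl(\theta+w(t,\bs S)+t\bigr)\,dt .
$$
If $\bs V'\ge\bs V$, this holds because $\dot h$ is non-decreasing and $w(t,\bs S)\le w(\bs V,\bs S)$ for $t\ge\bs V$. If $\bs V'<\bs V$, both the inequality between the integrands and the orientation of the integrals are reversed. This proves (\ref{eq:pot}).

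\smallskip
\emph{Type (c).} Put
$$
\bs M=\beta\hat{\bs\mu}+(1-\beta)\log\bs X,\qquad
\bs U=\log\bs X-\bs M=\beta(\log\bs X-\hat{\bs\mu}).
$$
The variables $\bs M,\bs U,\bs B$ are independent, with $\bs U\sim N(0,\beta\sigma^2)$ and $\bs B^2\sim\beta\sigma^2\chi^2(n-1)$. The length and the direction of an isotropic normal vector are independent. Hence $\bs M$, $\bs R=\sqrt{\bs U^2+\bs B^2}$ and $\bs T=\bs U/\bs B$ are independent, and $\bs T\sim\bs T'$. We take $\bs S=(\bs M,\bs R)$, $\bs V=\bs T$ and $\bs V'=\bs T'$.

We have $\bs X=e^{\bs M+\bs U}$ and $\bs Y^{mod}/\bs X=(\bs Ae^{-\bs U})^{1/\beta}$. Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
\bs Y^{mod}-\bs X\ \ge\ \beta^{-1}e^{\bs M}\bigl(\bs A-e^{\bs U}\bigr).
\end{equation}
Write $b_r(t)=r/\sqrt{1+t^2}$, so that $\bs B=b_{\bs R}(|\bs T|)\le\bs R$ and $\bs R\,\psi(\bs T)=\max(-\bs U,0)$. Then
$$
e^{\bs U}=e^{\bs B|\bs T|}-2\sinh\bigl(\bs R\,\psi(\bs T)\bigr),\qquad
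\bs A\ge e^{\bs B|\bs T'|}-2\sinh\bigl(\bs R\,\psi(\bs T')\bigr).
$$
For $t\ge0$, the function $b_r(t)$ decreases in $t$, and $be^{bt}$ increases in $b>0$. Distinguishing the two orientations as before, we obtain
$$
e^{\bs B|\bs T'|}-e^{\bs B|\bs T|}=\int_{|\bs T|}^{|\bs T'|}\bs Be^{\bs Bt}\,dt
\ \ge\ \int_{|\bs T|}^{|\bs T'|}b_{\bs R}(t)\,e^{b_{\bs R}(t)t}\,dt .
$$
The last three displays prove (\ref{eq:pot}) with
$$
g\bigl((x,r),v\bigr)=\frac{e^x}{\beta}\left(\int_0^{|v|}b_r(t)\,e^{b_r(t)t}\,dt-2\sinh\bigl(r\psi(v)\bigr)\right).
$$
\end{proof}

\begin{rem}\label{rem:indep}
\begin{enumerate}
\item Families and sample sizes may differ between subrisks, and no moments are needed. If $h$ is convex, so is $\max(h-d,0)$, so stop-loss covers on subrisks of type (b) are included.
\item For type (b) with an i.i.d.\ sample of $\theta+\bs Z$, the Bayesian model with a flat prior on $\theta$ \cite{gerrard} is safe as well. It is the model (\ref{eq:inv}) in which $\bs W'$ has the conditional distribution of $\bs W$ given the differences between the observations. The theorem applies conditionally on these differences.
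\item Unlike the correction factor of \cite{fw17}, the correction (\ref{eq:mod}) involves no unknown parameter. It is pathwise of order $1/n$. Indeed, for $t<0$ we have $|t|-\psi(t)\le|t|^3/2$. In terms of the Student variable $\bs\tau'=\sqrt{n-1}\,\bs T'$ this gives
$$
0\le\bs A-e^{\bs B\bs T'}\le\frac{\hat{\bs\sigma}\,|\bs\tau'|^3\cosh(\hat{\bs\sigma}\bs\tau')}{n-1}.
$$
As in \cite{fw17}, one can use the uncorrected model for the standalone capital and the corrected one for the aggregation.
\item The condition in \cite{taraldsen} asks for probability weights $w_j$ such that $|\sum c_j\bs X_j|$ is stochastically larger than $\prod c_j^{w_j}\cdot|\sum\bs X_j|$ for all $c_j>0$. For two independent exponential risks with means $\sigma_1\ne\sigma_2$, the behaviour near zero forces $w_1=w_2=1/2$. The choice $c_j=1/\sigma_j$ then violates the condition in the upper tail.
\end{enumerate}
\end{rem}

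Among scale families with a smooth positive density, log-concavity is exactly the condition for safety with all distributions of the estimation error and all accompanying subrisks. The proof is a second-order expansion of the kind used in \cite{datta}.

\begin{theorem}\label{thm:nec}
Let $\bs X_1=e^{\theta+\bs Z}$, where the density $p$ of $\bs Z$ is positive, continuously differentiable and not log-concave. For every $0<\alpha<1$ there are a two-point distribution of $\bs W$ and an independent subrisk $\bs X_2$ with known distribution such that, with $\bs Y_1$ given by (\ref{eq:inv}), $P(\bs X_1+\bs X_2\le\RC)<\alpha$ at $\theta=0$.
\end{theorem}
\begin{proof}
Let $s=-\frac{d}{dz}\log p$ and choose $z_1<z_2$ with $s(z_1)>s(z_2)$. Let $\bs X_2$ take the values $-e^{z_1},-e^{z_2}$ with probability $1/2$ each. For $c$ near $0$,
$$
F(c,t):=P(e^{t+\bs Z}+\bs X_2\le c)=\tfrac12\sum_{i=1}^2F_{\bs Z}\bigl(\log(c+e^{z_i})-t\bigr).
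$$
With $a_i=p(z_i)/2$, the partial derivatives at $(0,0)$ are
$$
F_c=\sum a_ie^{-z_i},\quad F_t=-\sum a_i,\quad F_{ct}=\sum a_is(z_i)e^{-z_i},\quad F_{tt}=-\sum a_is(z_i).
$$
First consider the level $\alpha_0=F(0,0)$, and let $\bs W=\pm\delta$ with probability $1/2$ each. For small $\delta$ we have $\RC=c(\bs W)$, where $c(t)$ is the $C^2$ solution of $F(c,0)+F(c,2t)=2\alpha_0$ with $c(0)=0$. The probability of solvency is $(\chi(\delta)+\chi(-\delta))/2$ with $\chi(t)=F(c(t),0)$. Differentiating the equation for $c(t)$ twice gives
$$
\frac{d^2\chi}{dt^2}(0)=2\Bigl(\frac{F_{ct}F_t}{F_c}-F_{tt}\Bigr)
=\frac{2a_1a_2\,(s(z_2)-s(z_1))\,(e^{-z_1}-e^{-z_2})}{F_c}<0 .
$$
So the probability of solvency is below $\alpha_0$ for some small $\delta$, which we fix.

For $\alpha<\alpha_0$, give $\bs X_2$ a third value $L$ with probability $q$, where $\alpha=(1-q)\alpha_0$. For $\alpha>\alpha_0$, use the value $-L$ and $\alpha=q+(1-q)\alpha_0$. The previous modelled distribution functions are strictly increasing near $c(\pm\delta)$. Hence, as $L\to\infty$, the new capitals converge to $c(\pm\delta)$, and the deficit converges to $1-q$ times the previous one.
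\end{proof}

\section{Results for multivariate lognormal subrisks}\label{sec:student}
We now allow unknown correlations. Let the historical risk factors $\bs\xi_1,\dots,\bs\xi_n$ and the future risk factor $\bs\xi$ be i.i.d.\ normal vectors in $\R^m$. Both the mean $\mu$ and the covariance matrix $\Sigma$ are unknown, and $n\ge2$. The overall risk is $\bs X=f(\bs\xi)$ for a convex function $f$. The choice $f(x)=\sum e^{x_j}$ gives the sum of jointly lognormal subrisks.

Let $\hat{\bs\mu}$ be the sample mean and $\hat{\bs\Sigma}$ the unbiased sample covariance matrix, which may be singular. The \textbf{Student model} is
\begin{equation}\label{eq:student}
\bs Y=f(\bs\eta),\qquad
\bs\eta=\hat{\bs\mu}+\sqrt{\frac{n-1}{\beta\,\bs C'}}\ \hat{\bs\Sigma}^{1/2}\bs N',
\end{equation}
with independent $\bs N'\sim N(0,I_m)$ and $\bs C'\sim\chi^2(n-1)$. It is the predictive counterpart of the classical Fisher--Cornish distribution for a mean vector (see \cite{geisser}). The exponential of each coordinate of $\bs\eta$ is the model (\ref{eq:logt}), so every single lognormal subrisk is modelled appropriately.

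It is convenient to write $\bs\eta$ as a random combination of the observations. Let $\one$ denote a vector of ones. If $\bs N''$ is standard normal in $\one^\perp\subset\R^n$, then $\sum\bs N_i''\bs\xi_i\sim N(0,(n-1)\hat{\bs\Sigma})$ given the data. We may therefore take
\begin{equation}\label{eq:weights}
\bs\eta=\sum_{i=1}^n\bs c_i'\,\bs\xi_i,\qquad \bs c'=\one/n+\beta^{-1/2}\bs\rho'\bs u'.
\end{equation}
Here $\bs u'$ is uniform on the unit sphere of $\one^\perp$, and $\bs\rho'>0$ is independent of $\bs u'$, with $(\bs\rho')^2$ the ratio of two independent $\chi^2(n-1)$ variables.

The main step is a geometric inequality. It uses the known fact that $\bs\rho'\bs u'$ is the stereographic image of a uniform point on a sphere (see \cite[Theorem 5]{kato}).

\begin{lemma}\label{lem:sphere}
Let $F$ be a convex function on a Euclidean space of dimension $n\ge2$, and let $\lambda$ be the uniform distribution on the unit sphere. For a unit vector $\omega$ put
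$$
\pi_F(\omega)=P'\bigl(F(\bs\rho'\bs u'_\omega)\ge F(\omega)\bigr),
$$
where $\bs u'_\omega$ is uniform on the unit sphere of $\omega^\perp$ and independent of $\bs\rho'$. Then $\lambda\{\pi_F\le\eps\}\le3\eps$.
\end{lemma}
\begin{proof}
Fix $\omega$. A uniform point of the sphere has the form $\bs t'\omega+\sqrt{1-(\bs t')^2}\,\bs u'_\omega$, where $\bs t'$ is independent of $\bs u'_\omega$ and $(1+\bs t')/2$ is beta distributed with both parameters $(n-1)/2$. So we may take $(\bs\rho')^2=(1+\bs t')/(1-\bs t')$. Then $\sqrt{1-(\bs t')^2}=(1-\bs t')\bs\rho'$, and both points
$$
\bs\omega'_\pm=\bs t'\cdot(\pm\omega)+(1-\bs t')\cdot\bs\rho'\bs u'_\omega
$$
are uniform on the sphere. On the event $\bs t'\ge0$, convexity gives
$$
F(\bs\omega'_\pm)\le\bs t'F(\pm\omega)+(1-\bs t')F(\bs\rho'\bs u'_\omega).
$$
On this event, $F(\bs\omega'_+)\ge F(\omega)$ therefore implies $F(\bs\rho'\bs u'_\omega)\ge F(\omega)$. If $F(-\omega)\le F(\omega)$, the same is true with $\bs\omega'_-$ in place of $\bs\omega'_+$. Hence
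\begin{align}
\pi_F(\omega)&\ge\lambda\{x:\langle x,\omega\rangle\ge0,\ F(x)\ge F(\omega)\}&&\text{for all }\omega,\label{eq:north}\\
\pi_F(\omega)&\ge\lambda\{x:\langle x,\omega\rangle\le0,\ F(x)\ge F(\omega)\}&&\text{for }\omega\notin A,\label{eq:south}
\end{align}
where $A=\{\omega:F(\omega)<F(-\omega)\}$.

For $\omega\notin A$, adding (\ref{eq:north}) and (\ref{eq:south}) gives $\lambda\{F\ge F(\omega)\}\le2\pi_F(\omega)$. By Lemma \ref{lem:p},
$$
\lambda(\{\pi_F\le\eps\}\setminus A)\le2\eps .
$$

For $\omega\in A$, let $C=\{x\in A:F(x)\ge F(\omega)\}$. The sets $C$ and $-C$ are disjoint, and $F\ge F(\omega)$ on both. Their union is symmetric, so half of its measure lies in the hemisphere centred at $\omega$. By (\ref{eq:north}), $\lambda(C)\le\pi_F(\omega)$. We apply Lemma \ref{lem:p} to the function that equals $F$ on $A$ and $-\infty$ elsewhere, and obtain
$$
\lambda(\{\pi_F\le\eps\}\cap A)\le\eps .
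$$
\end{proof}

\begin{theorem}\label{thm:student}
For all $m\ge1$, $n\ge2$, $\mu$, $\Sigma$ and $0<\alpha<1$ and every convex $f$, the Student model satisfies
\begin{equation}\label{eq:three}
P(\bs X>\RC)\le3\eps .
\end{equation}
If $n\ge4$ and $\delta:=(n-3)^{-1/2}<2\alpha-1$, then also
\begin{equation}\label{eq:large}
P(\bs X>\RC)\le\eps+2\delta+\frac{\delta^2}{(2\alpha-1-\delta)^2}.
\end{equation}
No constant below $2$ can replace $3$ in (\ref{eq:three}) for all $m$, $n$ and $\alpha$, even for sums of lognormal subrisks.
\end{theorem}

\begin{proof}
\emph{Proof of (\ref{eq:three}).} Let $\bs\Xi$ be the matrix with columns $\bs\xi_1,\dots,\bs\xi_n,\bs\xi$. On the $n$-dimensional space $H=\one^\perp\subset\R^{n+1}$ define the random convex function
$$
\bs F(y)=f\Bigl(\bs\Xi\Bigl(\frac{\one}{n+1}+\sqrt\beta\,y\Bigr)\Bigr).
$$
Let $e_{n+1}$ be the last coordinate vector. Then $e=\beta^{-1/2}(e_{n+1}-\one/(n+1))$ is a unit vector in $H$. Its orthogonal complement in $H$ consists of the vectors of $H$ with last coordinate zero, so we can identify $\bs u'_e$ with the vector $\bs u'$ in (\ref{eq:weights}). The mean of the columns of $\bs\Xi$ is $(1-\beta)\bs\xi+\beta\hat{\bs\mu}$. Therefore
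$$
\bs F(e)=f(\bs\xi),\qquad \bs F(\bs\rho'\bs u')=f\bigl((1-\beta)\bs\xi+\beta\bs\eta\bigr).
$$
By convexity, $\bs F(\bs\rho'\bs u')\ge\bs F(e)$ implies $f(\bs\eta)\ge f(\bs\xi)$. Thus $P'(\bs Y\ge\bs X)\ge\pi_{\bs F}(e)$.

We now randomize as in rotation tests \cite{langsrud}. Let $\bs O$ be uniformly distributed on the orthogonal matrices that fix $\one$, independently of everything else. Then $\bs\Xi\bs O\sim\bs\Xi$, and replacing $\bs\Xi$ by $\bs\Xi\bs O$ replaces $\bs F$ by $\bs F\circ\bs O$. Consequently
$$
\pi_{\bs F}(e)\sim\pi_{\bs F\circ\bs O}(e)=\pi_{\bs F}(\bs Oe).
$$
The point $\bs Oe$ is uniform on the unit sphere of $H$ and independent of $\bs F$. So (\ref{eq:three}) follows from (\ref{eq:ruin}) and Lemma \ref{lem:sphere}.

\smallskip
\emph{Proof of (\ref{eq:large}).} The weights in (\ref{eq:weights}) sum to one. After composing $f$ with an affine map, we may therefore assume that the risk factors have the standard normal distribution $\gamma$. Given $\bs c'$, we then have $\bs\eta\sim N(0,|\bs c'|^2I_m)$, where
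$$
|\bs c'|^2=1/n+(\bs\rho')^2/\beta .
$$
Note that $\bs\rho'\sim1/\bs\rho'$ and $E(\bs\rho')^2=(n-1)/(n-3)=1+2\delta^2$.

Let $K$ be an open convex set with $\gamma(K)=1-p$, where $0<p<1/2$. We bound the mean and the variance of $\bs Q=P'(\bs\eta\notin K)$.

Let $\Phi$ be the standard normal distribution function, $\phi$ its density and $\bar\Phi=1-\Phi$. Ehrhard's inequality \cite{ehrhard} states that $\Phi^{-1}\circ\gamma$ is concave with respect to Minkowski combinations of convex sets. Hence $\kappa(t)=\Phi^{-1}(\gamma(tK))$ is concave on $(0,\infty)$. It is non-decreasing because $0\in K$. So $\kappa(t)\le z+k(t-1)$ with $z=\kappa(1)>0$ and some $k\ge0$. For $s>0$ and $a=ks/(1+s)$ we get
\begin{align*}
\bar\Phi\bigl(\kappa(1+s)\bigr)+\bar\Phi\bigl(\kappa(\tfrac1{1+s})\bigr)
&\ge\bar\Phi(z+a+as)+\bar\Phi(z-a)\\
&\ge2p-as\,\phi(z+a)\ \ge\ (2-s)p .
\end{align*}
Here we used $\bar\Phi(z+a)+\bar\Phi(z-a)\ge2\bar\Phi(z)$ and $a\phi(z+a)\le\bar\Phi(z)=p$. Insert $s=\max(\bs\rho',1/\bs\rho')-1$. Its mean is at most $(E(\bs\rho'-1/\bs\rho')^2)^{1/2}=2\delta$. Since $|\bs c'|\ge\bs\rho'$,
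$$
E\bs Q\ge E\,\bar\Phi\bigl(\kappa(1/\bs\rho')\bigr)\ge p(1-\delta)\ge p-\delta/2 .
$$

For the variance, let $\bs c''$ be an independent copy of $\bs c'$, built from $\bs\rho''$ and $\bs u''$, and let $\tilde{\bs\eta}=\sum\bs c''_i\bs\xi_i$. The variance of $\bs Q$ is the mean of the conditional covariance of the indicators of $\{\bs\eta\notin K\}$ and $\{\tilde{\bs\eta}\notin K\}$ given $\bs c',\bs c''$. By the Hermite expansion, this covariance equals $\sum_{l\ge1}\bs d_l\bs r^l$. The coefficients $\bs d_l$ depend only on $(\bs\rho',\bs\rho'')$ and satisfy $\sum|\bs d_l|\le1/4$ by the Cauchy--Schwarz inequality. The correlation is
$$
\bs r=\frac{\langle\bs c',\bs c''\rangle}{|\bs c'||\bs c''|}=\bs a+\bs b\,\langle\bs u',\bs u''\rangle,\qquad
\bs a=\frac1{n|\bs c'||\bs c''|},\quad \bs b=\frac{\bs\rho'\bs\rho''}{\beta|\bs c'||\bs c''|},
$$
with $\bs a,\bs b\in[0,1]$. Given $(\bs\rho',\bs\rho'')$, it has mean $\bs a$ and second moment at most $\bs a^2+1/(n-1)$. So every power $\bs r^l$ has conditional mean at most $\bs a+\delta^2$ in absolute value. As $E\bs a\le E(\bs\rho')^{-2}/n\le\delta^2$, the variance of $\bs Q$ is at most $\delta^2/2$.

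Chebyshev's inequality now gives $P(\bs Q\le\eps)\le J(p)$, where $J(p)=1$ for $p\le\eps+\delta/2$ and
$$
J(p)=\min\Bigl(1,\frac{\delta^2}{2(p-\eps-\delta/2)^2}\Bigr)\qquad\text{for }\eps+\delta/2<p\le1/2 .
$$
For $p\ge1/2$ the same bound holds with $J(p):=J(1/2)$. Indeed, a non-empty $K$ can be enlarged to convex neighbourhoods with measure slightly above $1/2$, which only decreases $\bs Q$, and the empty set is trivial.

Finally, condition on $\bs\xi$ and take $K=\{f<f(\bs\xi)\}$. By Lemma \ref{lem:p}, $1-\gamma(K)$ is stochastically larger than a uniform variable. Since $J$ is non-increasing, (\ref{eq:ruin}) gives
$$
P(\bs X>\RC)\le\int_0^1J(p)\,dp\le\eps+\frac\delta2+\sqrt2\,\delta+\frac{\delta^2}{(2\alpha-1-\delta)^2}.
$$

\smallskip
\emph{The lower bound.} Take $\mu=0$, $\Sigma=I_m$ and $f(x)=\frac1m\sum e^{x_j}$, and let $m\to\infty$ with $n$ fixed. By the law of large numbers, $\bs X\to e^{1/2}$ and $\bs Y\to e^{|\bs c'|^2/2}$ in probability. If $\alpha<P(|\bs c'|<1)$, choose $r<1$ with $P(|\bs c'|<r)>\alpha$. Then $\RC\le e^{r^2/2}$ with probability tending to one, so $P(\bs X>\RC)\to1$. Any valid constant is therefore at least $1/P(|\bs c'|\ge1)$. By the central limit theorem,
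$$
P(|\bs c'|\ge1)=P\Bigl((\bs\rho')^2\ge\frac{n-1}{n+1}\Bigr)\to\frac12\qquad(n\to\infty).
$$
\end{proof}

\begin{rem}
\begin{enumerate}
\item The $(1-\eps/3)$-quantile of the Student model guarantees solvency with probability at least $\alpha$ from as few as two observations. By (\ref{eq:large}), for fixed $\alpha>1/2$ the necessary adjustment of the level tends to zero as $n\to\infty$, uniformly in $m$ and $f$. The bound (\ref{eq:three}) resembles the factor two for the jackknife+ \cite{barber}. That method is distribution-free, but its bounds are infinite when $\eps<1/(n+1)$.
\item If $\Sigma$ is known, the factor is one. In this case use $\bs\eta=\hat{\bs\mu}+\bs V'$, where $\bs V'$ is a copy of $\bs V=\bs\xi-\hat{\bs\mu}$. The pooled mean $\bs S=\bs\xi-\beta\bs V$ is independent of $\bs V$, and $\bs S+\beta\bs V'=(1-\beta)\bs\xi+\beta\bs\eta$. By convexity, $g(s,v)=f(s+\beta v)/\beta$ is a potential. Such a block of dependent risks can therefore be included as one subrisk in Theorem \ref{thm:indep}.
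\end{enumerate}
\end{rem}

\section{Results for arbitrarily dependent subrisks}\label{sec:arbitrary}
We return to subrisks $\bs X_j=h_j(\theta_j+\bs Z_j)$ with convex $h_j$ and estimates $\hat{\bs\theta}_j=\theta_j+\bs W_j$. We now drop both log-concavity and independence between subrisks. The vectors $\bs Z$ and $\bs W$ are independent of each other, and each has an arbitrary known distribution on $\R^m$. The inversion method uses (\ref{eq:inv}) with independent copies $\bs Z'$ and $\bs W'$ of the whole vectors.

By Theorem \ref{thm:nec} this model need not be safe. Its worst case is given by
$$
\Lambda(\eps)=\eps\Bigl(2+\log\frac1{2\eps}\Bigr),\qquad 0<\eps\le\tfrac12 .
$$

\begin{lemma}\label{lem:hardy}
Let $\bs W,\bs W'$ be i.i.d.\ and $0<\eps\le1/2$. Suppose that the measurable functions $r(w)\in[0,1]$ and $q(w,w')\ge0$ satisfy, for all $w$ and $w'$,
$$
E\,q(w,\bs W')\le\eps,\qquad \min\bigl(r(w),r(w')\bigr)\le q(w,w')+q(w',w).
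$$
Then $E\,r(\bs W)\le\Lambda(\eps)$.
\end{lemma}
\begin{proof}
On an enlarged probability space, write $r(\bs W)=r^*(\bs U)$ with $r^*$ non-increasing and $\bs U$ uniform on $(0,1)$. Let $(\bs W',\bs U')$ be an independent copy of $(\bs W,\bs U)$. Taking expectations of the second hypothesis on the event $\{\bs U\le u,\ \bs U'\le u\}$ gives
$$
2A(u)\le2\eps u,\qquad\text{where }A(u)=\int_0^ut\,r^*(t)\,dt .
$$
Moreover $A(u)\le u^2/2$. Integration by parts yields
$$
\int_0^1r^*(u)\,du=A(1)+\int_0^1\frac{A(u)}{u^2}\,du
\le\eps+\int_0^1\min\Bigl(\frac12,\frac\eps u\Bigr)du=\Lambda(\eps).
$$
\end{proof}

\begin{theorem}\label{thm:arbitrary}
In the setting of this section, for $\alpha\ge1/2$,
$$
P(\bs X_{sum}>\RC)\le\Lambda(\eps).
$$
For each such $\alpha$, the supremum of the left-hand side over $m$, $\theta$ and the distributions of $\bs Z$ and $\bs W$ equals $\Lambda(\eps)$, already for $h_j=\exp$.
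\end{theorem}
\begin{proof}
The function $f(z)=\sum h_j(\theta_j+z_j)$ is convex, and
$$
\bs X_{sum}=f(\bs Z),\qquad \bs Y_{sum}=f(\bs Z'+\bs W-\bs W').
$$
Write $\RC=c(\bs W)$ and put
$$
r(w)=P\bigl(f(\bs Z)>c(w)\bigr),\qquad q(w,w')=P\bigl(f(\bs Z+w-w')>c(w)\bigr).
$$
The definition of $c(w)$ gives $E\,q(w,\bs W')\le\eps$. A point $z$ is the midpoint of $z+w-w'$ and $z+w'-w$. So if $f(z)>\max(c(w),c(w'))$, then $f(z+w-w')>c(w)$ or $f(z+w'-w)>c(w')$. This proves the second hypothesis of Lemma \ref{lem:hardy}, and the upper bound follows.

For sharpness, let $N$ be large and $a=\lfloor2\eps N\rfloor-1$. We use subrisks $k=0,\dots,N$ with $h_k=\exp$ and $\theta_k=(2N)^k$. Exactly one subrisk $\bs K$ has a substantial loss, where $P(\bs K=0)=1/2$ and $P(\bs K=k)=1/(2N)$ for $k\ge1$. That is, $\bs Z_k=0$ if $\bs K=k$, and $\bs Z_k=-L$ otherwise.

Let $\bs I$ be uniform on $\{1,\dots,N\}$ and independent of $\bs K$, and put $\bs W_k=2\theta_k\ell_k(\bs I)$. Here $\ell_k$ is the identity for $k\ge1$, while $\ell_0(i)=a+1-i$ for $i\le a$ and $\ell_0(i)=i$ for $i>a$. As $L\to\infty$,
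$$
\log\bs X_{sum}\to\theta_{\bs K},\qquad
\log\bs Y_{sum}\to\theta_{\bs K'}\bigl(1+2\ell_{\bs K'}(\bs I)-2\ell_{\bs K'}(\bs I')\bigr).
$$
The second limit is smaller than $2N\theta_{\bs K'}$, and it is negative if $\ell_{\bs K'}(\bs I')>\ell_{\bs K'}(\bs I)$. So, for large $L$, the event $\bs Y_{sum}\ge\bs X_{sum}$ requires both $\bs K'\ge\bs K$ and $\ell_{\bs K'}(\bs I')\le\ell_{\bs K'}(\bs I)$. Therefore
$$
P'(\bs Y_{sum}\ge\bs X_{sum})\le
\begin{cases}
\dfrac{a+1-\bs I}{2N}+\dfrac{\bs I}{2N}\le\eps&\text{if }\bs K=0,\ \bs I\le a,\\[2ex]
\dfrac{N+1-\bs K}{2N}\cdot\dfrac{\bs I}{N}&\text{if }\bs K\ge1 .
\end{cases}
$$
Since $\bs Y_{sum}$ takes finitely many values, the implication (\ref{eq:ruin}) is an equivalence. The probability of insolvency is thus at least
$$
\frac a{2N}+P\Bigl(\bs K\ge1,\ \frac{N+1-\bs K}{2N}\cdot\frac{\bs I}N\le\eps\Bigr).
$$
As $N\to\infty$, this tends to $\eps+\int_0^{1/2}\min(1,\eps/t)\,dt=\Lambda(\eps)$.
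\end{proof}

The extremal example uses specially constructed estimation errors, so particular estimators may do better. The same lemma also limits the effect of omitting the correction (\ref{eq:mod}).

\begin{corollary}\label{cor:logt}
Let the subrisks be lognormal with both parameters unknown. Suppose that they are, together with their data, independent of each other, and that they are simulated independently from the uncorrected model (\ref{eq:logt}) with any sample sizes $n(j)\ge2$. Then $P(\bs X_{sum}>\RC)\le\Lambda(2\eps)$ for $\alpha\ge3/4$.
\end{corollary}
\begin{proof}
Collect the variables from the proof of Theorem \ref{thm:indep}, type (c), into vectors $\bs M,\bs U,\bs B$. Products and quotients of vectors are taken componentwise. Write $\bs T'=\bs U'/\bs B'$ with a copy $(\bs U',\bs B')$ of $(\bs U,\bs B)$. Condition on $\bs M=x$ and put $f(u)=\sum e^{x_j+u_j}/\beta_j$. Let $c(b)$ be the $\alpha$-quantile of $f(b\bs U'/\bs B')$.

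Inequality (\ref{eq:bern}) also holds for the uncorrected model, with $\bs A=e^{\bs B\bs T'}$. By (\ref{eq:ruin}), insolvency therefore implies $P'(f(\bs B\bs U'/\bs B')\ge f(\bs U))\le\eps$, and hence $f(\bs U)\ge c(\bs B)$. Since $f(\bs U)$ has no atoms and is independent of $\bs B$, this event has probability $E\,r(\bs B)$, where $r(b)=P(f(\bs U)>c(b))$.

Fix $b$ and $b'$. All entries of $d=(b/b'+b'/b)/2$ are at least one, so $d\bs U\sim\bs U\pm\bs N$ for a centred normal vector $\bs N$ independent of $\bs U$. Using convexity twice, we get for every $c$
$$
P(f(\bs U)>c)\le2P(f(d\bs U)>c)\le2P(f(b\bs U/b')>c)+2P(f(b'\bs U/b)>c).
$$
Take $c=\max(c(b),c(b'))$ and apply Lemma \ref{lem:hardy} with $2\eps$ in place of $\eps$ and $q(b,b')=2P(f(b\bs U/b')>c(b))$.
\end{proof}

\section{Conclusion}
Adding up appropriate models does not preserve the exact confidence level. In the settings considered here, however, the probability of insolvency remains bounded independently of the number of subrisks and of the sample sizes. Table \ref{tab:summary} evaluates the bounds at the Solvency II level.

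\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
subrisks and model & result & solvency at least\\
\hline\hline
independent, log-concave, one parameter each & Theorem \ref{thm:indep} & 99.5\%\\
independent lognormal, corrected model (\ref{eq:mod}) & Theorem \ref{thm:indep} & 99.5\%\\
jointly lognormal, Student model (\ref{eq:student}) & Theorem \ref{thm:student} & 98.5\%\\
arbitrary known dependence, unknown scales & Theorem \ref{thm:arbitrary} & 96.6\%\\
independent lognormal, uncorrected model (\ref{eq:logt}) & Corollary \ref{cor:logt} & 94.0\%\\
\hline
\end{tabular}
\caption{Guaranteed probability of solvency for the overall risk at $\alpha=99.5\%$}\label{tab:summary}
\end{table}

Some questions remain open. The best uniform constant in (\ref{eq:three}) lies between $2$ and $3$. Our lower bound comes from levels near $1/2$, and a smaller constant may hold at regulatory levels. We do not claim that Corollary \ref{cor:logt} is sharp. Gamma and Weibull subrisks with unknown shape are not covered; by Lemma \ref{lem:pot}, it would be enough to find a model with a potential for one such subrisk at a time.

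\end{document}
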